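# Routing Against a Manipulator: Tight Bounds for Locally Informed Learners in Changing Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Even-Dar and Ligett showed that infinitesimal commuters who minimize regret approach Wardrop equilibrium when the game is the same every day. We ask what happens when a leader changes the latency functions from day to day. Equilibrium analysis predicts that over $T$ days the leader earns at most $T$ times its Stackelberg value. A single learner can enforce this prediction at a polynomial rate. We show that a population cannot, if each commuter observes only the edges of her own paths.

In a game with four edges and affine latencies, one oblivious leader strategy earns an excess of $\Omega(T/\log T)$ against *all* regret-minimizing algorithms. This bound is tight. Given a public coin tossed after the leader moves, a local regret-minimizing rule holds the excess to $O(T/\log T)$. The rule works in every nonatomic congestion game whose slopes are bounded above and away from zero, for every Lipschitz payoff, when latencies and payoff are affine in a finite-dimensional leader action. Without a public coin, if commuters may start on different days and share no calendar, no algorithms succeed: one of ten fixed payoffs yields an excess of $\Omega(T)$. Toll revenue is an exception. A rule with no coin holds its excess to $O(T^{5/6}\log T)$, with vanishing regret on average over the population.

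## 1 Introduction

Regret-minimizing algorithms are attractive because their guarantee survives arbitrary changes in the environment. A commuter who uses one does nearly as well as her best fixed path, whatever happens on the roads. Blum, Even-Dar and Ligett [4] proved that these algorithms also behave well collectively: if every commuter in a nonatomic routing game uses one, then traffic is close to Wardrop equilibrium on most days. Their theorem, however, assumes that the latency functions never change.

A separate literature concerns parties who change them deliberately, such as toll operators [17] and managers of large fleets [21]. Such a *leader* is evaluated by its *Stackelberg value*, the best payoff it can obtain when commuters respond with an equilibrium. The theorem of [4] justifies this prediction for a leader who acts the same way every day. A leader who varies its action can also try to profit from the time that commuters take to adapt.

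**Our contribution.** We ask whether any learning algorithms make the equilibrium prediction valid under changing conditions. We require the algorithms to be *local*: after each day, a commuter sees the loads and latency functions only on edges that belong to her paths. The leader's *gain* is its total payoff in excess of the Stackelberg value. Latencies and payoffs are affine in the leader's action, which covers any finite set of actions. Payoffs are Lipschitz in the flow, and slopes are bounded above and away from zero. We prove three main results.

1. **All local regret-minimizing algorithms can be manipulated** (Theorem 5.1). In a fixed four-edge game, one randomized sequence of leader actions gains $\Omega(T/\log T)$ against every such algorithm. This holds even if commuters know the game, start together and share randomness. Reducing the gain to $\varepsilon$ per day therefore takes $2^{\Omega(1/\varepsilon)}$ days.

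2. **With a public coin, this rate is achieved in every game** (Theorem 4.1). Each commuter keeps moving averages of past conditions at about $\log T$ time scales, and the coin selects the scale that everyone uses that day. The rule does not depend on the leader's payoff, and it holds the gain to $O(T/\log T)$.

3. **Without a public coin or a common calendar, convergence is impossible** (Theorem 6.1). Suppose that commuters randomize independently, as in [4], and may start on different days without knowing the date. Whatever local algorithms they use in the four-edge game, there are starting days for which one of ten fixed payoffs has gain $\Omega(T)$.

We also identify leaders who are much easier to contain (Theorem 3.1). These include an operator who maximizes toll revenue, and a fleet that minimizes its travel time under affine latencies. One moving average and no coin hold their gain to $O(T^{5/6}\log T)$. For this rule we bound regret only on average over the population, which is the assumption used in [4].

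### 1.1 Regret and manipulation

Braverman et al. [6] and Deng, Schneider and Sivan [8] showed that standard regret-minimizing algorithms can be exploited. The latter paper also showed that low *swap* regret holds an opponent to its Stackelberg value. Mansour et al. [18] studied learners with several types, for whom low swap regret within each type is not enough. Arunachaleswaran et al. [2] characterized non-manipulability over general polytopes and achieved the rate $\sqrt T$.

In these positive results, a single algorithm sees all the losses. Our lower bounds show that once the losses are divided between two learners, no strengthening of individual regret restores a polynomial rate. Lower bounds of order $T/\mathrm{polylog}\,T$ are known for swap regret [7, 20], but they need the number of actions to grow with $T$. Our game is fixed.

### 1.2 Regret and calibration

Commuters who saw the leader's entire action could coordinate on a common calibrated forecast of it. Such forecasts can be deterministic [13], and even stationary with finite recall [11]. Our obstruction therefore comes from locality: commuters who see different edges cannot keep their forecasts consistent with one another.

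Our upper bound borrows the idea of randomizing over time scales from Peng and Rubinstein [20] and Dagan et al. [7], which was applied to calibration in [19, 10]. Those calibration results concern a stronger notion of error, and they need time exponential in $1/\varepsilon^2$. We obtain the optimal exponent for our problem by using moving averages and Fourier analysis.

### 1.3 Related work

Koessler, Scarsini and Tomala [14] extend the static theorem of [4] to nonatomic games with a convex potential. Hart and Mas-Colell [12] show that uncoupled dynamics can fail to reach equilibrium in general static games. In our setting each day's game has a strictly convex potential, and the failure is caused by change alone.

Gradient descent resists manipulation in first-price auctions [15] and has low regret against deviations along gradient fields [1]. Section 3 uses a telescoping argument of the same kind. In general games, gradient descent can be exploited by making it cycle [9]. The halving argument in Section 5 resembles the dyadic proof of the logarithmic bound on triangular truncation of matrices, a bound due to Kwapień and Pełczyński [16].

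## 2 Preliminaries

### 2.1 Nonatomic congestion games with a leader

There is a finite set $E$ of edges, and there are $k$ types of infinitesimal commuters. Type $i$ has mass $a_i>0$, with $\sum_i a_i=1$, and a set $\mathcal P_i$ of paths, which are subsets of $E$. Let $E_i$ be the union of these paths, and let $X_i$ be the convex hull of their incidence vectors $\mathbf 1_P$.

A *profile* is a point $z\in X=\prod_iX_i$, and its *flow* is $f(z)=\sum_i a_iz_i$. We use the Euclidean norm for flows and the norm $\|z\|^2=\sum_i a_i\|z_i\|^2$ for profiles. The linear map $f$ then has norm at most 1.

The leader chooses an action $s$ from a compact convex set $S$ in a Euclidean space. We may assume that $S$ has nonempty interior. Edge $e$ with load $\xi\in[0,1]$ has latency $\ell_e(s,\xi)$, which includes any toll. We write $\ell(s,f)$ for the vector of latencies. The leader receives a payoff $u(s,f)$.

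**Assumption 2.1.** Latencies and payoffs are affine in $s$. The slope of each $\ell_e(s,\cdot)$ lies in $[\mu,\beta]$, where $0<\mu\le\beta<\infty$. The payoff is Lipschitz in $f$, uniformly in $s$.

A leader with finitely many actions fits this model, with $S$ its simplex of mixed strategies. In Sections 3 and 4, the constants in $O(\cdot)$ may depend on the game and the payoff, and $T$ is sufficiently large.

### 2.2 Equilibria and the Stackelberg value

For each $s$ there is a unique *Wardrop equilibrium* flow $W(s)$ [3]. It satisfies $\langle\ell(s,W(s)),f-W(s)\rangle\ge0$ for every flow $f$. The *Stackelberg value* is
$$\mathrm{Val}=\max_{s\in S}u(s,W(s)).$$

### 2.3 Local learning algorithms

Play lasts $T$ days. Each type enters on some day and stays until the end. Day $t$ proceeds as follows.

1. The leader chooses $s^t$, knowing the entire past.
2. If there is a *public coin*, a fresh random value is announced to all commuters.
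3. The commuters present choose paths. This produces a profile $z^t$ and a flow $f^t$.
4. A commuter of type $i$ observes $f^t_e$ and $\ell_e(s^t,\cdot)$ for each $e\in E_i$.

A *local algorithm* is a measurable, privately randomized map from a commuter's observations since entry to her next path. It may depend on $T$. It is not told the date, although commuters who all enter on day 1 can simply count days. As in [4], finitely many algorithms are in use and private randomness averages out, so each flow equals its expectation over the private coins.

A commuter's *regret* is her total latency minus that of her best fixed path in hindsight. An algorithm is *regret-minimizing* if its expected regret is $o(T)$, uniformly over latency sequences with a given bound.

### 2.4 Approaching equilibrium

Commuters cannot be at equilibrium for conditions that they have not yet seen. We can still ask that play resemble a mixture of equilibrium outcomes $(s,W(s))$. No such mixture pays the leader more than $\mathrm{Val}$, which suggests the following measure.

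**Definition 2.2.** The leader's *gain* is $\mathbb E\sum_t\big(u(s^t,f^t)-\mathrm{Val}\big)$, summed over the days on which all types are present.

If $S$ is a single point $s$ and $u(s,f)=\|f-W(s)\|$, then the gain is the total distance from equilibrium. Asking for gain $o(T)$ under every payoff thus extends the question of [4] to changing conditions.

### 2.5 A four-edge game

Sections 5 and 6 use the following game $G_0$. There are two types of mass $1/2$. Type $i$ chooses between two edges $e_i^+$ and $e_i^-$ that no other type uses. The leader chooses $s\in[-1,1]^2$, and
$$\ell_{e_i^\pm}(s,\xi)=2\xi+3\mp s_i/2 .$$
We describe the flow of type $i$ by $x_i=2(f_{e_i^+}-f_{e_i^-})\in[-1,1]$. The latency of $e_i^+$ exceeds that of $e_i^-$ by $x_i-s_i$, so the equilibrium is $x=s$. Type $i$ observes $s_i$ but not the other coordinate.

## 3 Infinitesimal users: Tolls and fleets

We start with the leaders who are easiest to contain. The following rule serves both here and in Section 4.

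**The averaging rule.** The parameters are rates $1/2\ge\theta_1\ge\dots\ge\theta_L>0$, a step size $\eta=1/\log T$, and a regularization weight $\rho\in(0,1]$. For each *level* $j\le L$, a commuter of type $i$ keeps a point $y_{j,i}\in X_i$ and forecast functions $\hat\ell_{j,e}$ for $e\in E_i$. Commuters of the same type start from the same points. Forecasts are initialized to the first latency functions observed.

On day $t$ the public coin selects a uniformly random level $J$. No coin is needed if $L=1$. The commuter takes a random path whose expected incidence vector is $y_{J,i}$. She then updates
$$y_{J,i}\leftarrow\Pi_{X_i}\big((1-\eta\rho)\,y_{J,i}-\eta\,\hat\ell_J(f^t)\big),$$
$$\hat\ell_{j,e}\leftarrow(1-\theta_j)\,\hat\ell_{j,e}+\theta_j\,\ell_e(s^t,\cdot)\qquad\text{for all }j\text{ and }e\in E_i,$$
where $\Pi$ is Euclidean projection.

**Theorem 3.1.** *Suppose that $\ell_e(s,\xi)=\ell^0_e(\xi)+\sigma_e(s)$ and*
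$$u(s,f)=\alpha\langle\sigma(s),f\rangle+u_1(f)+u_2(s),$$
*where $\alpha\in\mathbb R$, the maps $\sigma$ and $u_2$ are affine, and $u_1$ is Lipschitz. Under the averaging rule with $L=1$, $\theta_1=T^{-1/2}$ and $\rho=T^{-1/3}$, the gain is at most $O(T^{5/6}\log T)$. If all types enter on day 1, the same bound holds for the regret averaged over the population.*

Toll revenue is the case $\sigma(s)=s$, $\alpha=1$ and $u_1=u_2=0$. For a fleet that routes a flow $g$ over edges with latencies $b_e\xi+c_e$, put $\sigma_e=b_eg_e$. Its travel time is $\langle\sigma,f\rangle+q(g)$ for a quadratic $q$. We take $\alpha=-1$ and let $S$ be the convex hull of the pairs $(g,q(g))$.

We need two lemmas. Divide the days into at most $k$ *stretches*, on each of which the set of types present is constant. Both lemmas apply to any stretch, in the game played by the types present. For $m\in S$, let $Z(m)$ be the minimizer over $X$ of
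$$\Psi_m(z)=\sum_e\int_0^{f_e(z)}\ell_e(m,\xi)\,d\xi+\frac\rho2\|z\|^2 .$$

**Lemma 3.2.** *The map $Z$ has the following properties.*

*(a) It is Lipschitz, with a constant independent of $\rho$.*

*(b) $\|f(Z(m))-W(m)\|=O(\sqrt\rho)$.*

*(c) $\langle\ell(m,f(Z(m))),Z_i(m)-\mathbf 1_P\rangle\le\rho|E|$ for all $i$ and $P\in\mathcal P_i$.*

*Proof.* Let $z=Z(m)$ and $f=f(z)$. The optimality conditions are
$$\langle\ell(m,f)+\rho z_i,\;w-z_i\rangle\ge0\qquad\text{for all }i\text{ and }w\in X_i .$$
Taking $w=\mathbf 1_P$ gives (c).

Let $z^*$ be a profile with flow $W(m)$. Take $w=z_i^*$, sum with weights $a_i$, and add the equilibrium inequality for $W(m)$. The result is $\mu\|f-W(m)\|^2\le\rho\langle z,z^*-z\rangle\le\rho|E|$, which gives (b).

For (a), let $z'=Z(m')$ and $f'=f(z')$. Adding the optimality conditions at $m$ and $m'$ gives
$$\mu\|f-f'\|^2+\rho\|z-z'\|^2\le\langle\ell(m',f')-\ell(m,f'),\,f-f'\rangle=O(\|m-m'\|\,\|f-f'\|).\tag{3.1}$$
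Hence $f$ is Lipschitz in $m$. The first term of $\Psi_m$ depends only on the flow, so $z$ is the point of least norm in the polytope $\{w\in X:f(w)=f\}$. The projection of a point onto a polyhedron is Lipschitz in the right-hand sides of its constraints, wherever these are feasible [22]. Thus $z$ is Lipschitz in $f$, with a constant that does not involve $\rho$. ∎

Number the days of the stretch from 1, and define the moving averages
$$m_j^1=s^1,\qquad m_j^{t+1}=(1-\theta_j)m_j^t+\theta_js^t .\tag{3.2}$$
Let $y_j^t$ be the profile $(y_{j,i})_i$ at the start of day $t$. Put $\delta_j^t=\|y_j^t-Z(m_j^t)\|$ and $\Delta=\frac1L\sum_j\sum_t\delta_j^t$.

**Lemma 3.3.** *For every leader strategy, $\mathbb E\Delta=O\big(\frac L{\eta\rho}(\frac1{\theta_L}+\theta_1T)\big)$.*

*Proof.* Latencies are affine in $s$. So each type's level-$j$ forecast is $\ell(m,\cdot)$ on its edges, for a point $m\in S$ that follows recursion (3.2) from some initial value. This point is within $O((1-\theta_j)^{t-1})$ of $m_j^t$.

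When level $j$ is selected, $f^t=f(y_j^t)$. Up to the error just described, the update is therefore a projected gradient step on $\Psi_{m_j^t}$. We have
$$\nabla\Psi_m(z)-\nabla\Psi_m(z')=(\rho I+f^*Df)(z-z'),$$
where $f^*$ is the adjoint of $f$ and $D$ is a diagonal matrix of secant slopes in $[0,\beta]$. Since $\eta\le1/(\beta+1)$, the step contracts distances by the factor $1-\eta\rho$. Its fixed point is $Z(m_j^t)$, which moves by $O(\theta_j)$ per day by Lemma 3.2(a). The coin is independent of $\delta_j^t$, so
$$\mathbb E\delta_j^{t+1}\le\Big(1-\frac{\eta\rho}L\Big)\mathbb E\delta_j^t+O\big((1-\theta_j)^{t-1}+\theta_j\big).$$
Summing over $t$ proves the lemma. ∎

Now let $v(s,z)$ be affine in $s$ and Lipschitz in $z$. Let $\psi(m)$ be the gradient of the affine function $v(\cdot,Z(m))$. By Lemma 3.2(a), $\psi$ is bounded and Lipschitz. For the first $n$ days of a stretch,
$$\sum_{t\le n}v(s^t,z^t)=\frac1L\sum_j\sum_{t\le n}v(m_j^t,Z(m_j^t))+\frac1L\sum_j\sum_{t\le n}\langle s^t-m_j^t,\psi(m_j^t)\rangle+O(\Delta)+M_n.\tag{3.3}$$
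Here $M_n=\sum_{t\le n}\big(v(s^t,z^t)-\frac1L\sum_jv(s^t,y_j^t)\big)$. This is a martingale with bounded increments, because the coin is tossed after $s^t$ is chosen. It vanishes when $L=1$.

We call the second sum on the right of (3.3) the *lag term*. It measures what can be earned because forecasts trail the actual conditions.

*Proof of Theorem 3.1.* With $L=1$, the flows are determined by the leader's actions, so fix any sequence of actions. Apply (3.3) to the last stretch with $v(s,z)=u(s,f(z))$. By Lemma 3.2(b), each summand of the first term is at most $\mathrm{Val}+O(T^{-1/6})$. By Lemma 3.3, $\Delta=O(T^{5/6}\log T)$.

By the envelope theorem, $\psi$ is the gradient of $V(m)=\alpha\min_z\Psi_m(z)+u_2(m)$. Since $\psi$ is Lipschitz,
$$V(m_1^{t+1})-V(m_1^t)=\theta_1\langle s^t-m_1^t,\psi(m_1^t)\rangle+O(\theta_1^2).$$
The lag term therefore telescopes to $O(1/\theta_1+\theta_1T)=O(\sqrt T)$. This bounds the gain.

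The population's regret against a fixed flow $f'$ is the total of the payoff $\langle\ell(s,f),f-f'\rangle$. This payoff has the required form, and its Stackelberg value is at most 0. The same bound applies, uniformly in $f'$. ∎

## 4 Infinitesimal users: General leaders

For a general payoff, $\psi$ need not be a gradient. The leader can then profit by driving a moving average around a loop. We show that it cannot do so at many time scales at once.

Use the averaging rule with
$$L=\lfloor\tfrac14\log_2T\rfloor,\qquad\theta_j=2^{-j}T^{-1/2},\qquad\rho=T^{-1/8}.$$
We add a safeguard. Each commuter tracks the regret of her mixed choices $z_i^t$. If it ever exceeds $T/\log\log T$, she switches permanently to online gradient descent [23]. Her expected regret in any environment is then at most $T/\log\log T+O(\sqrt T)$, so the rule is regret-minimizing.

**Theorem 4.1.** *Suppose that there is a public coin and that all commuters use this rule. For every game and payoff satisfying Assumption 2.1, all entry days and every leader strategy,*
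$$\Big|\,\mathbb E\sum_tu(s^t,f^t)-\mathbb E\sum_t\frac1L\sum_ju\big(m_j^t,W(m_j^t)\big)\Big|=O\Big(\frac T{\log T}\Big),$$
*where $t$ ranges over the last stretch. In particular, the gain is at most $O(T/\log T)$.*

The points $m_j^t$ do not depend on $u$. A single mixture of Wardrop equilibria thus accounts for the play under every payoff.

The main step is a deterministic inequality, whose constants do not depend on the dimension.

**Lemma 4.2.** *Let $S$ have diameter $R$, and let $\psi$ be $K$-Lipschitz on $S$ with $\|\psi\|\le\Lambda$. Suppose that $\theta_1\le1/2$ and $\theta_{j+1}=\theta_j/2$. For all $s^1,\dots,s^n\in S$, the averages (3.2) satisfy*
$$\sum_{j=1}^L\Big|\sum_{t=1}^n\langle s^t-m_j^t,\psi(m_j^t)\rangle\Big|\le13KR^2n+\frac{2R\Lambda}{\theta_L}.$$

*Proof.* Translate so that $s^1=0$. Set $s^t=0$ for $t\notin\{1,\dots,n\}$, and extend each $m_j$ to all $t\in\mathbb Z$, with $m_j^t=0$ for $t\le1$. The days $t>n$ change the $j$th inner sum by at most $R\Lambda/\theta_j$. These changes total at most $2R\Lambda/\theta_L$, so it suffices to bound the sums over $\mathbb Z$.

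For a square-summable vector sequence $w$, let $\hat w(\omega)=\sum_tw^te^{-i\omega t}$, and define
$$Q(w)=\int_{-\pi}^\pi|\omega|\,\|\hat w(\omega)\|^2\frac{d\omega}{2\pi},\qquad D(w)=\sum_{h\ge1}\frac1{h^2}\sum_t\|w^{t+h}-w^t\|^2 .$$
These are the two classical forms of the squared Sobolev $H^{1/2}$ seminorm. For $|\omega|\le\pi$ we have $\sum_{h\ge1}|e^{ih\omega}-1|^2/h^2=\pi|\omega|-\omega^2/2$. Parseval's identity then gives $\frac\pi2Q\le D\le\pi Q$.

Fix $j$ and drop it from the notation. Let $w^t=\psi(m^t)-\psi(0)$. Then $D(w)\le K^2D(m)$, and hence $Q(w)\le2K^2Q(m)$. Since $s^t-m^t=(m^{t+1}-m^t)/\theta$, the constant $\psi(0)$ contributes nothing to the sum. By Parseval, the bound $|e^{i\omega}-1|\le|\omega|$ and Cauchy–Schwarz,
$$\Big|\sum_{t\in\mathbb Z}\langle s^t-m^t,\psi(m^t)\rangle\Big|\le\frac{\sqrt{Q(m)Q(w)}}\theta\le\frac{\sqrt2K}\theta\,Q(m).$$

Recursion (3.2) gives $\hat m=\theta\hat s/(e^{i\omega}-1+\theta)$. Also,
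$$|e^{i\omega}-1+\theta|^2=\theta^2+4(1-\theta)\sin^2(\omega/2)\ge\theta^2+\omega^2/5 .$$
Therefore
$$\frac{Q(m)}\theta\le\int_{-\pi}^\pi\min\Big\{\frac{|\omega|}\theta,\frac{5\theta}{|\omega|}\Big\}\|\hat s(\omega)\|^2\frac{d\omega}{2\pi}.$$
For fixed $\omega$, summing the minimum over the rates $\theta_j$ gives two geometric series, with total at most $4\sqrt5$. The sum over all levels is thus at most $4\sqrt{10}\,K\sum_t\|s^t\|^2\le13KR^2n$. ∎

*Proof of Theorem 4.1.* First ignore the safeguard. Lemma 3.3 gives $\mathbb E\Delta=O(T^{7/8}\log^2T)=O(T^{9/10})$. Lemma 4.2 bounds the lag term by $O(T/L)$, for every $n$ and every outcome of the coins. Apply (3.3) with $v(s,z)=u(s,f(z))$ and take expectations. Replacing $f(Z(m_j^t))$ by $W(m_j^t)$ costs $O(T\sqrt\rho)=O(T^{15/16})$ in total. This proves the estimate for the process without the safeguard.

Next apply (3.3) to every stretch with $v(s,z)=\langle\ell(s,f(z)),z_i-\mathbf 1_P\rangle$, for each type $i$ present and each $P\in\mathcal P_i$. The four terms are bounded as follows, for all $n$ simultaneously.

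- The first term is at most $\rho|E|T$, by Lemma 3.2(c).
- The lag term is $O(T/\log T)$.
- By Markov's inequality, $\Delta\le T^{19/20}$ except with probability $O(T^{-1/20})$.
- By Azuma's inequality, $|M_n|\le T^{2/3}$ except with probability $O(1/T)$.

So with probability $1-O(T^{-1/20})$, every tracked regret stays below $O(T/\log T)$ and the safeguard is never triggered. Adding the safeguard changes each expectation in the theorem by $O(T^{19/20})$. ∎

**Remark 4.3.** A gain of $o(T)$ does not require a lower bound on slopes. If $\mu=0$, define $\mathrm{Val}$ as the maximum over all actions and all their equilibria, and take $\rho=(\log T)^{-1/2}$. By (3.1), $Z$ is $O(1/\rho)$-Lipschitz. The bound $\mathbb E\Delta=O(T^{9/10})$ still holds, and the lag terms and tracked regrets are $O(T/\sqrt{\log T})$. As $\rho\to0$, every limit point of the pairs $(m,f(Z(m)))$ consists of an action and one of its equilibria. By compactness, $\max_mu(m,f(Z(m)))\le\mathrm{Val}+o(1)$.

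## 5 Infinitesimal users: A matching lower bound

In the game $G_0$, give the leader the payoff
$$u_0(s,f)=s_2x_1-s_1x_2 .$$
Since $x=s$ at equilibrium, its Stackelberg value is 0.

This payoff can be read as revenue. Suppose that the latencies of $e_1^\pm$ include a toll $1\pm s_2$, that those of $e_2^\pm$ include a toll $1\mp s_1$, and that commuters see only the sum of toll and delay. The operator, who controls both, then collects $1+u_0/2$.

**Theorem 5.1.** *Let $T\ge2$ and $h=\lceil\log_2T\rceil$, and let both types of $G_0$ enter on day 1. There is a distribution over action sequences, depending only on $T$, with the following property. Whatever local algorithms the commuters use, with or without a public coin, if each commuter of type 1 has expected regret at most $T/8$ on every action sequence, then the gain under $u_0$ is at least $T/(14h)$.*

*Proof.* In this proof $\langle p,q\rangle=\frac1T\sum_tp_tq_t$. Suppose that the leader plays $s^t=(p_t,q_t)$. By locality, the expected sequence of values of $x_1$ is a function $\bar x_1(p)$, and that of $x_2$ is a function $\bar x_2(q)$. Define the odd maps
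$$A(p)=\tfrac12\big(\bar x_1(p)-\bar x_1(-p)\big),\qquad B(q)=\tfrac12\big(\bar x_2(q)-\bar x_2(-q)\big).$$
Coordinate $t$ of either map depends only on the inputs before day $t$. By playing $(p,q)$ or $(-p,-q)$ with equal probability, the leader earns
$$\Gamma(p,q)=\langle q,A(p)\rangle-\langle p,B(q)\rangle$$
per day. Note that $\Gamma(p,-q)=-\Gamma(p,q)$. Whenever $r=r'+r''$, the terms involving $B$ cancel in the identity
$$\langle r,A(r)\rangle=\Gamma(r,r)-\Gamma(r',r)-\Gamma(r'',r)+\langle r,A(r')\rangle+\langle r,A(r'')\rangle.\tag{5.1}$$

Let $\mathcal I_0$ consist of the single interval $\{1,\dots,T\}$. Obtain $\mathcal I_{j+1}$ by splitting each interval of $\mathcal I_j$ into a first and a second half, as evenly as possible. Empty halves are allowed. Let $r$ be constant on each interval of $\mathcal I_j$, with independent uniform signs, and put $\gamma_j=\mathbb E\langle r,A(r)\rangle$.

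The intervals of $\mathcal I_h$ contain at most one day. In that case $r_t$ is independent of $A(r)_t$, so $\gamma_h=0$.

To bound $\gamma_0$, suppose that $s_1=1$ every day. A fraction $(1-x_1)/2$ of type 1 uses $e_1^-$ and pays $1-x_1$ more than on $e_1^+$. The regret assumption makes the mean of $(1-x_1)^2$ at most $1/4$, so the mean of $x_1$ is at least $1/2$. The case $s_1=-1$ is symmetric. Hence $\gamma_0\ge1/2$.

We now compare consecutive scales. Fix $j<h$ and write $r=r'+r''$, where $r'$ is supported on the first halves and $r''$ on the second halves. Let
$$C=\mathbb E\langle r',A(r')\rangle+\mathbb E\langle r'',A(r'')\rangle .$$
During the first half of an interval, $r''$ has not yet revealed that interval's sign. Therefore $\mathbb E\langle r',A(r'')\rangle=\mathbb E\langle r',B(r'')\rangle=0$, and so $\mathbb E\langle r'',A(r')\rangle=\mathbb E\,\Gamma(r',r'')$. By (5.1),
$$\gamma_j=C+\mathbb E\big[\Gamma(r,r)-\Gamma(r',r)-\Gamma(r'',r)+\Gamma(r',r'')\big].$$

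Let $\tilde r''$ be an independent copy of $r''$. Then $\tilde r=r'+\tilde r''$ has the distribution that defines $\gamma_{j+1}$. This time the cross terms in (5.1) vanish by independence, so
$$\gamma_{j+1}=C+\mathbb E\big[\Gamma(\tilde r,\tilde r)-\Gamma(r',\tilde r)-\Gamma(\tilde r'',\tilde r)\big].$$
It follows that $\gamma_j-\gamma_{j+1}$ is the sum of $\mathbb E\,\Gamma$ over the seven pairs
$$(r,r),\ \ (r',-r),\ \ (r'',-r),\ \ (r',r''),\ \ (\tilde r,-\tilde r),\ \ (r',\tilde r),\ \ (\tilde r'',\tilde r).$$

The leader picks $j\in\{0,\dots,h-1\}$, one of these pairs and an overall sign, all uniformly at random. Its expected payoff per day is $(\gamma_0-\gamma_h)/(7h)\ge1/(14h)$. ∎

**Corollary 5.2.** *In $G_0$ with payoff $u_0$ and a public coin, the least worst-case gain achievable by local regret-minimizing algorithms is $\Theta(T/\log T)$.*

## 6 Infinitesimal users: Independent randomization

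We now remove the public coin. Consider the following ten payoffs in $G_0$:
$$\pm(s_i-x_i)\,x_j\quad(i,j\in\{1,2\}),\qquad\pm(s_2-x_2).\tag{6.1}$$
Each has Stackelberg value 0.

**Theorem 6.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every $T\ge3$. Whatever local algorithms are used in $G_0$ without a public coin, there are entry days, a fixed action sequence and a payoff in (6.1) whose gain is at least $\varepsilon_0T$.*

Theorem 4.1 allows the same entry days and payoffs, so the coin is the only difference between the two settings.

The proof turns algorithms with small gain into a time-invariant forecaster, and then shows that no such forecaster exists. For a function $F$ of $M$ variables and a sequence $p$ indexed by $\mathbb Z$, write $F(p)=F(p_{-M},\dots,p_{-1})$.

**Lemma 6.2.** *There is an absolute constant $\delta>0$ such that for every $M$, no measurable $F:[-1,1]^M\to[-1,1]$ has both of the following properties.*

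*(i) $|\mathbb E[(p_0-F(p))F(q)]|\le\delta$ for all jointly stationary processes $p,q$ with values in $[-1,1]$.*

*(ii) $|F(\xi,\dots,\xi)-\xi|\le\delta$ for all $\xi\in[-1,1]$.*

*Proof.* Let $\delta=\kappa^4$ for a small $\kappa>0$, and suppose that $F$ has both properties. All constants in this proof are absolute. Write $Y\approx Y'$ if $(\mathbb E(Y-Y')^2)^{1/2}=O(\kappa)$.

Call a process *standard* if it is stationary and centered Gaussian with variance 1. Let $\mathrm{clip}$ denote truncation to $[-1,1]$, and put $G(g)=F(\mathrm{clip}(\kappa g))/\kappa$. We have $|\xi-\mathrm{clip}(\xi)|\le\min\{\xi^2,\xi^4\}$. So for jointly stationary standard processes $g$ and $g'$, property (i) gives
$$|\mathbb E[(g_0-G(g))G(g')]|\le(\delta+3\kappa^4)/\kappa^2=4\kappa^2 .\tag{6.2}$$
Taking $g'=g$ shows that $\mathbb E\,G(g)^2=O(1)$.

*Step 1: $G$ nearly respects linear relations.* Suppose that $\sum_l\alpha_lg^l=0$ for at most four jointly stationary standard processes, with $|\alpha_l|\le1$. Then
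$$Y=\sum_l\alpha_lG(g^l)=-\sum_l\alpha_l\big(g^l_0-G(g^l)\big).$$
Multiplying these two expressions and applying (6.2) gives $\mathbb EY^2\le64\kappa^2$, so $Y\approx0$. In particular $G(-g)\approx-G(g)$. Since $-g$ and $g$ have the same law, $\mathbb E\,G(g)=O(\kappa)$.

*Step 2: on a given standard process, $G$ is nearly a linear filter.* Let $g'$ be an independent copy of $g$. By Step 1,
$$G\big((g+g')/\sqrt2\big)\approx\big(G(g)+G(g')\big)/\sqrt2 .$$
Expand $G(g)=\sum_{n\ge0}G_n$ into its orthogonal Hermite components, and take conditional expectations given $g$. This gives $\sum_n(2^{-n/2}-2^{-1/2})G_n\approx0$. For $n\ne1$ the coefficient exceeds $1/5$ in absolute value. Hence
$$G(g)\approx G_1=Hg,\qquad\text{where }Hg=\sum_{l=1}^Mh_lg_{-l}$$
is the best linear approximation of $G(g)$. The coefficients $h_l$ depend on the law of $g$. Define $\hat H(\omega)=\sum_{l=1}^Mh_le^{-il\omega}$.

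*Step 3: choosing the process.* For a probability measure $\nu$ on $[0,\pi]$, let $v$ be a standard process with $\mathbb Ev_0v_l=\int\cos(l\omega)\,d\nu$. Let $c$ be a standard process that is constant in time, and let $w$ be standard white noise. Take the three to be independent, and apply Step 2 to $g=(c+w+v)/\sqrt3$.

The resulting filter depends only on the vector $b=(\int\cos(l\omega)\,d\nu)_{l=0}^M$. It depends on $b$ continuously, because $G$ is bounded and the covariance of $(g_{-M},\dots,g_{-1})$ is at least $I/3$.

The possible vectors $b$ form a compact convex set. Map each $b$ to the convex hull of the vectors $(\cos l\omega)_{l=0}^M$, over those $\omega\in[0,\pi]$ that maximize $|\hat H(\omega)|\,|1-\hat H(\omega)|$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. We may therefore fix a finitely supported $\nu$, all of whose atoms are maximizers for the filter that $\nu$ itself induces.

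*Step 4: the maximum is at least $1/4$.* By Steps 1 and 2,
$$G(c)+G(w)+G(v)\approx Hc+Hw+Hv .$$
Conditioning on $c$ gives $G(c)\approx Hc=\hat H(0)c_0$. Conditioning on $v$ gives $G(v)\approx Hv$. Property (ii) implies $|G(c)-c_0|\le\kappa^3+\kappa c_0^2$, so $\hat H(0)=1+O(\kappa)$.

The filter uses only past values, so $\int_0^\pi\mathrm{Re}\,\hat H(\omega)\,d\omega=0$. For small $\kappa$, continuity yields a frequency with $\mathrm{Re}\,\hat H=1/2$. At that frequency $|\hat H|\,|1-\hat H|\ge1/4$. The same inequality therefore holds at every atom of $\nu$.

*Step 5: the contradiction.* Realize $v$ as
$$v_t=\sum_\omega\sqrt{\nu(\omega)}\,\mathrm{Re}(\zeta_\omega e^{i\omega t}),$$
where the real and imaginary parts of the $\zeta_\omega$ are independent standard normal variables. Obtain $v'$ by multiplying each $\zeta_\omega$ by a complex constant $\lambda_\omega$ of modulus 1. Then $v$ and $v'$ are jointly stationary and have the same law, so $G(v')\approx Hv'$. Moreover,
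$$\mathbb E[(v_0-Hv)\,Hv']=\sum_\omega\nu(\omega)\,\mathrm{Re}\Big((1-\hat H(\omega))\,\overline{\lambda_\omega\hat H(\omega)}\Big).$$
Choose each $\lambda_\omega$ to make the product inside the real part positive. By Step 4, the right side is then at least $1/4$. By (6.2), the left side is $O(\kappa)$. This is impossible for small $\kappa$. ∎

*Proof of Theorem 6.1.* Let $N=\lfloor T/3\rfloor$, and renumber the last $N$ days as $1,\dots,N$. In this proof, inner products and norms are averages over these days. Type 2 enters on day 1. Type 1 enters on day $1-\tau$, where $0\le\tau\le2N$.

Without a public coin, the value of $x_1$ on that type's $n$th day is a deterministic function $\phi_n$ of the previous $n-1$ values of $s_1$. This function does not depend on $\tau$. Let $A^\tau(p)$ be the sequence of values of $x_1$ on days $1,\dots,N$ when $s_1^t=p_t$. Define $B(q)$ in the same way for type 2.

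Suppose that every gain is at most $\varepsilon N$, where $\varepsilon\le1$. Playing $(p,p)$ and using four of the payoffs (6.1), we obtain
$$\|A^\tau(p)-B(p)\|^2=\big\langle(p-B(p))-(p-A^\tau(p)),\;A^\tau(p)-B(p)\big\rangle\le4\varepsilon .$$
So the behavior of type 1 barely depends on when it entered. Average over its age by setting
$$F(p)=\frac1N\sum_{n=N+1}^{2N}\phi_n(p_{1-n},\dots,p_{-1}).$$
Let $\bar A(p)_t$ be $F$ applied to the values of $p$ preceding day $t$. Then $\bar A(p)_t=\frac1N\sum_{n=N+1}^{2N}A^{n-t}(p)_t$. By Jensen's inequality,
$$\|\bar A(p)-B(p)\|^2\le\frac1N\sum_{\tau=1}^{2N}\|A^\tau(p)-B(p)\|^2\le8\varepsilon .$$
Thus $\bar A(p)$ is within $3\sqrt\varepsilon$ of $B(p)$, and within $5\sqrt\varepsilon$ of $A^0(p)$.

The payoffs (6.1) also give $|\langle p-A^0(p),B(q)\rangle|\le\varepsilon$ and $|\langle p-B(p),\mathbf 1\rangle|\le\varepsilon$. Consequently, for all $p$ and $q$,
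$$|\langle p-\bar A(p),\bar A(q)\rangle|\le12\sqrt\varepsilon,\qquad|\langle p-\bar A(p),\mathbf 1\rangle|\le4\sqrt\varepsilon .$$
Take expectations of the first inequality over jointly stationary processes, and apply the second to constant sequences. This shows that $F$ has properties (i) and (ii) of Lemma 6.2 if $12\sqrt\varepsilon\le\delta$. Hence some gain exceeds $(\delta/12)^2N$, and $N\ge T/5$. ∎

## 7 Discrete users: Two learners

The lower bound of Section 5 does not need a continuum of commuters. It also gives an exponential separation in the finite games studied in [8].

Let two followers each choose $x_i$ from the grid $\{-1,-1+2/n,\dots,1\}$. The leader chooses $s\in\{-1,0,1\}^2$ and earns $s_2x_1-s_1x_2$. Follower $i$ loses $(x_i-s_i)^2$. A best response to a mixed strategy lies within $1/n$ of $\mathbb Es_i$, so the Stackelberg value is at most $2/n$.

**Theorem 7.1.** *Suppose that follower $i$ observes only $s_i$, and that follower 1 has expected regret at most $T/4$ on every action sequence. If $2\le T\le2^{\lfloor n/42\rfloor}$, then the leader can earn at least $3T/n$ in expectation. In contrast, one regret-minimizing learner who controls both followers holds the leader below $2.5\,T/n$ for all $T\ge Cn^6\log n$, where $C$ is an absolute constant.*

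*Proof.* The sequences in the proof of Theorem 5.1 take values in $\{-1,0,1\}$, and the regret assumption again gives $\gamma_0\ge1/2$. So the leader earns at least $T/(14\lceil\log_2T\rceil)\ge3T/n$.

For the second claim, run the algorithm of Blum and Mansour [5] on the $(n+1)^2$ joint actions, with loss $\|x-s\|^2$. Its swap regret, meaning its regret against every fixed relabeling of its actions, is $O(n\sqrt{T\log n})\le T/n^2$.

Let $\bar s(x)$ be the average of the actions $s^t$, weighted by the probability of playing $x$ on day $t$. Relabeling $x$ as the grid point nearest to $\bar s(x)$ shows that the mean of $\|x-\bar s(x)\|^2$ is at most $3/n^2$. The leader's payoff per day is the mean of $(\bar s_2-x_2)x_1-(\bar s_1-x_1)x_2$. By Cauchy–Schwarz this is at most $\sqrt6/n<2.5/n$. ∎

## 8 Conclusions

In a fixed routing game, individual regret minimization is enough to produce equilibrium. Under changing conditions, locally informed commuters must also coordinate on how quickly they adapt. With a public coin they can do so, and the optimal worst-case gain is $\Theta(T/\log T)$. With neither a coin nor a common calendar, some leader gains a constant amount per day. Against toll revenue, one shared rate of forgetting is enough.

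Three questions remain open.

- For commuters who share a calendar but no coin, Theorem 5.1 applies, but we do not know whether gain $o(T)$ is achievable for every payoff.
- Our rule observes the latency functions on a commuter's edges. We have not determined the optimal rate when she sees only realized latencies, although both lower bounds hold in that case too.
- Theorem 3.1 bounds regret only on average over the population. We do not know whether a simple rule can cap toll revenue at a polynomial rate while giving every type low regret.
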